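\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Sd}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Regularization Needs Quadratically Many Parameters to Mitigate Poisoning Attacks: A Law of Robustness for Convex Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much data poisoning can be withstood by minimizing an averaged convex loss plus a convex regularizer. The clean data follow a linear or logistic regression model with $d$ standard Gaussian inputs. The learner has $p\geq 2d$ parameters and may choose any features, any convex loss, any convex regularizer, and any rule for turning parameters into predictions. We prove that, for some true model, inserting an $\widetilde O(\sqrt p/d)$ fraction of poison reduces the minimizer of the population objective to the accuracy of a coin toss. A support vector machine with a trace-regularized quadratic slack attains this threshold. More generally, the best excess risk at poison fraction $\beta$ is $\widetilde\Theta(\min\{1,\beta^2+\beta^2d^2/p\})$. Dimension-free robustness therefore takes $\widetilde\Theta(d^2)$ parameters, although the true model has only $d$. The lower bound comes from a moment-matching theorem for arbitrary test functions. It also applies to every deterministic procedure, convex or not, that reads modified data through $p$ exact averages.
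\end{abstract}

\section{Introduction}
In a poisoning attack, an adversary supplies a fraction $\beta$ of the training records. The learner then sees the mixture $(1-\beta)\PP+\beta\QQ$ and is judged on the clean distribution $\PP$. Regularization is an attractive defence because it keeps training in its usual form, a single convex minimization of an averaged loss plus a penalty.

Farokhi~\cite{farokhi} gave a general justification for this defence. The mixture is within Wasserstein distance $\beta\mathfrak W(\QQ,\PP)$ of $\PP$, and the worst-case loss over a Wasserstein ball is bounded by a Lipschitz-regularized loss. With $d$ standardized inputs, however, even two clean records are about $\sqrt d$ apart. Against poison at that distance, the guarantee is informative only for $\beta\lesssim d^{-1/2}$. Algorithms that search the dataset for outliers tolerate a constant $\beta$~\cite{kls,dkklms,lrv}. Can a better loss, a better regularizer, or a richer model close this gap?

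In this paper, we show that the answer is governed by the number $p$ of trained parameters. For $2d\leq p\leq d^2$ and a signal of constant strength, the largest poison fraction that regularized convex learning can tolerate is
\[
\beta=\widetilde\Theta\big(\sqrt p/d\big).
\]
Above this level, every such learner can be driven to chance accuracy (Theorem~\ref{thm:main}). We place no bound on Lipschitz constants, smoothness, conditioning, or the cost of evaluating the loss, and we assume no symmetry. Below this level, an explicit learner succeeds (Theorem~\ref{thm:upper}). Together, the two results give the optimal excess risk at every poison fraction (Theorem~\ref{thm:law}). In particular, no convex loss and regularizer with $O(d)$ parameters improve the threshold $d^{-1/2}$ by more than logarithmic factors, and no choice with $d^{1.99}$ parameters tolerates a constant fraction of poison.

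The main step is a statement about moments (Lemma~\ref{lem:match}). Given any $p$ functions of a record, we find a true model and a small amount of poison under which all $p$ averages are \emph{exactly} what they would be if the labels were pure noise. We locate this model with a maximum principle, and we control the curvature in that argument with a Gaussian comparison inequality of Bizeul and Klartag~\cite{bk}.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} collects tools from convex geometry. Section~\ref{sec:main} formulates the problem and proves the lower bounds. Section~\ref{sec:regression} gives the matching learner and the optimal excess risk, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
Regularization was proposed against poisoning in~\cite{demontis} and studied experimentally in~\cite{carnerero}. The analysis in~\cite{farokhi} builds on Wasserstein distributionally-robust optimization~\cite{esfahani}.

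The closest lower bounds concern estimators with about as many parameters as the true model. He and Simpson~\cite{he} showed that locally linear estimators have a contamination sensitivity that grows with the dimension. Prasad, Balakrishnan, and Ravikumar~\cite{prasad} proved dimension-dependent bias for convex M-estimators of a Gaussian mean as $\beta\to0$. Hoang~\cite{hoang} showed that a fraction of order $d^{-1/2}$ defeats linear and logistic regression trained with clipped or geometric-median gradients. There, the number of parameters equals the number of inputs. We separate the two and find that additional parameters help. Convex losses are also known to be suboptimal on specially constructed input distributions~\cite{ls,ckmy}, including when they are composed with general feature maps~\cite{dls}. We are not aware of an earlier trade-off between poisoning and the size of an arbitrary convex training problem.

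Statistical-query lower bounds~\cite{dks} also use moment matching. They match low-degree polynomial moments and rely on the queries being answered inexactly. Our functions are arbitrary and our averages are exact. The idea of poisoning a convex learner by satisfying its optimality conditions is due to earlier attacks~\cite{koh,lu}. The difficulty here is to show that these conditions can be met with little poison for every loss.

Our defence is a regularized Lagrange dual of the reweighting programs used for outlier removal~\cite{abl,cdg}, applied block by block, and its analysis follows that literature. Our potential function is the log-Laplace transform behind the entropic barrier~\cite{be}. Moving orthogonally to the current point while avoiding the sensitive directions is an idea from discrepancy minimization~\cite{lm,pv}. The term ``law of robustness'' comes from Bubeck and Sellke~\cite{bs}, who showed that smooth interpolation needs overparameterization. Their result concerns perturbations at test time.

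\section{Convex Bodies and Log-Concave Vectors}\label{sec:background}
Throughout, $\|\cdot\|$ is the Euclidean norm, $c$ and $C$ are positive universal constants that may change between occurrences, and $\sgn(0)=1$. For a record $\xi=(x,y)$, let $|\xi|:=\|x\|+|y|$. The Wasserstein distance $\mathfrak W(\PP_1,\PP_2)$ is the infimum of $\E|\xi_1-\xi_2|$ over couplings of $\PP_1$ and $\PP_2$. We use standard Gaussian moment and concentration bounds~\cite{vershynin}, together with three further facts.

First, if $K$ is a compact convex set of dimension at most $N$ with centroid $\bar z$, the Minkowski--Radon theorem gives
\begin{align}\label{eq:centroid}
\bar z+(\bar z-z)/N\in K\qquad\text{for all }z\in K.
\end{align}
Second, if $\ell(\theta,\xi)$ is convex in $\theta\in\R^p$ and integrable in $\xi$ for every $\theta$, the subgradients of $\E\ell(\cdot,\xi)$ at $\theta$ are exactly the expectations of measurable selections from $\partial_\theta\ell(\theta,\xi)$~\cite{bertsekas}.

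Third, call a random vector isotropic if it has zero mean and identity covariance, and call a function a gauge if it is finite, nonnegative, convex, and positively homogeneous. Bizeul and Klartag~\cite[Corollary~1.6]{bk} proved that, for $N\geq2$, every isotropic log-concave $X$ in $\R^N$ and every gauge $\gamma$ satisfy
\begin{align}\label{eq:bk}
\E\gamma(G)\leq C\log N\cdot\E\gamma(X),\qquad G\sim\mathcal N(0,I_N).
\end{align}
No symmetry of $X$ or $\gamma$ is required. This allows us to apply the inequality to sets of nonnegative functions.

\begin{lemma}\label{lem:gauge}
Let $\K$ be a compact convex set of dimension $N\geq2$ consisting of almost everywhere nonnegative integrable functions. Let $h$ have a positive log-concave density on $\K$, and write $h=\bar h+X^\top f$, where $\bar h$ is the mean of $h$, $X$ is isotropic, and $f=(f_1,\dots,f_N)$ is a vector of fixed functions. There is a norm $\|\cdot\|_\K$ on $\R^N$ such that
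\begin{enumerate}
\item[(a)] for almost every $\xi$, we have $|v^\top f(\xi)|\leq\bar h(\xi)\|v\|_\K$ for all $v\in\R^N$;
\item[(b)] $(\E\|G\|_\K^j)^{1/j}\leq C(\log N+\sqrt j)$ for all $j\geq2$ and every centred Gaussian vector $G$ with covariance at most $I_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be the support of $X$, let $\gamma$ be its Minkowski functional, and put $\|v\|_\K:=\max\{\gamma(v),\gamma(-v)\}$. By considering a countable dense subset of $K$, we see that almost every $\xi$ satisfies $\bar h(\xi)+v^\top f(\xi)\geq0$ for all $v\in K$. This proves (a).

By Jensen's inequality, it suffices to prove (b) for covariance $I_N$. Since $\gamma(X)\leq1$, inequality~\eqref{eq:bk} gives $\E\|G\|_\K\leq C\log N$. For a unit vector $v$, the variable $v^\top X$ is log-concave with mean zero and variance one, so $\E(v^\top X)_+\geq c$. Hence $K$ contains the centred ball of radius $c$, and $\|\cdot\|_\K$ is $C$-Lipschitz. Gaussian concentration now gives (b).
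\end{proof}

\section{Limits of Regularized Machine Learning\\ Against Poisoning Attacks}\label{sec:main}
Let $d\geq2$ and $w\in\R^d$. Under the clean distribution $\PP_w$, the input is $x\sim\mathcal N(0,I_d)$ and the output has conditional density $q(y\,|\,w^\top x)$. All results hold for both of the following models:
\begin{itemize}
\item \emph{linear regression}, where $y\in\R$ and $q(\cdot\,|\,t)$ is the $\mathcal N(t,1)$ density;
\item \emph{logistic regression}, where $y\in\{-1,1\}$ and $q(y\,|\,t)=\sigma(yt)$ with $\sigma(t)=1/(1+e^{-t})$.
\end{itemize}
The training distribution is $\DD=(1-\beta)\PP_w+\beta\QQ$ with $0<\beta\leq1/2$. As in~\cite{farokhi}, the poison $\QQ$ is any distribution on records with $\E^\QQ\exp(|\xi|^a)<\infty$ for some $a>1$.

A \emph{convex learner with $p$ parameters} consists of a loss $\ell$, a regularizer $R$, and a model $\mathfrak M$. It computes
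\begin{align}\label{eq:erm}
\hat\theta\in\argmin_{\theta\in\R^p}\big[\ell_\DD(\theta)+R(\theta)\big],\qquad\ell_\DD(\theta):=\E^\DD\{\ell(\theta,\xi)\},
\end{align}
and predicts with $\mathfrak M(\cdot;\hat\theta)$. The three ingredients may depend on $d$, $\beta$, and $\|w\|$. We require only the following.

\begin{assumption}\label{assum}
The regularizer $R:\R^p\to[0,\infty]$ is proper, lower semicontinuous, and convex, with bounded sublevel sets. The loss $\ell(\theta,\xi)$ is real-valued, convex in $\theta$, and nonnegative where $R(\theta)<\infty$. For each $\theta$, it is measurable and of at most polynomial growth in $\xi$, and $\mathfrak M(\cdot;\theta):\R^d\to\R$ is measurable.
\end{assumption}

Convex constraints can be placed in $R$. Feature maps and fixed rules for clipping or discarding individual records can be placed in $\ell$. Auxiliary variables count towards $p$. The regularized regression objectives of~\cite{farokhi} have this form with $p=d+1$. Problem~\eqref{eq:erm} is the large-sample limit of training, so our lower bounds measure the bias that remains when data are unlimited.

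The \emph{accuracy} of a predictor $\mathfrak M$ is $\PP_w\{\sgn\mathfrak M(x)=\sgn y\}$. To bring it down to about $1/2$, the attacker will imitate a distribution with uninformative labels. We connect that distribution to the true models as follows. Fix $r>0$. For $\|w\|\leq r$, let $s=s(w):=r^2-\|w\|^2$. Under $\GG_w$, the input is standard Gaussian and the output has conditional density $q_s(y\,|\,w^\top x)$, where
\[
q_s(y\,|\,t):=\E\,q(y\,|\,t+\sqrt s\,\zeta),\qquad\zeta\sim\mathcal N(0,1).
\]
Thus the missing part of the signal is replaced by noise. All the $\GG_w$ have the same null sets. If $\|w\|=r$, then $\GG_w=\PP_w$, and $\GG_0$ is the product of the input and output marginals of $\PP_w$. Under $\GG_0$, every predictor gets the sign right with probability exactly $1/2$. The next lemma records how $\GG_w$ varies with $w$.

\begin{lemma}\label{lem:family}
If $\|w\|=r$, then $\E^{\GG_0}(\mathrm d\PP_w/\mathrm d\GG_0)^2\leq2+r^2$. If $\|w\|<r$, there are functions $a,b$ of the record such that, for all bounded measurable $h$ and all unit vectors $u\perp w$,
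\begin{align*}
\tfrac{\mathrm d}{\mathrm d\epsilon}\E^{\GG_{w+\epsilon u}}h\,\big|_{\epsilon=0}&=\E^{\GG_w}\{h\,a\,u^\top x\},\\
\tfrac{\mathrm d^2}{\mathrm d\epsilon^2}\E^{\GG_{w+\epsilon u}}h\,\big|_{\epsilon=0}&=\E^{\GG_w}\{h\,b\,((u^\top x)^2-1)\}.
\end{align*}
For $j\geq2$, we have $\|a\|_{L^j(\GG_w)}\leq C\sqrt{j/(1+s)}$ and $\|b\|_{L^j(\GG_w)}\leq Cj/(1+s)$.
\end{lemma}

\begin{proof}
In the logistic model, the likelihood ratio is at most $2$ and has mean one. In the linear model, it is the ratio between a Gaussian pair with squared correlation $\varrho^2=r^2/(1+r^2)$ and the product of its marginals. Its second moment is $1/(1-\varrho^2)=1+r^2$.

Let primes denote derivatives in $t$, and put $a=q_s'/q_s$ and $b=q_s''/q_s$ at $t=w^\top x$. The two formulas follow by differentiating under the integral, because $s(w+\epsilon u)=s-\epsilon^2$ and $\partial_sq_s=q_s''/2$.

In the linear model, $a=Z/\sqrt{1+s}$ and $b=(Z^2-1)/(1+s)$, where $Z=(y-w^\top x)/\sqrt{1+s}$ is standard Gaussian. In the logistic model, $|\sigma'|,|\sigma''|\leq\sigma$ gives $|a|,|b|\leq1$, which suffices for $s\leq1$. For $s>1$, Gaussian integration by parts gives $a=\E\{\zeta\,|\,x,y\}/\sqrt s$ and $b=\E\{\zeta^2-1\,|\,x,y\}/s$, where $\zeta$ is the noise used to generate $y$. Jensen's inequality then gives the bounds.
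\end{proof}

We can now show that a small amount of poison hides some true model from any short list of averages. Define
\[
L(m,\delta):=\log\frac{(m+d)(2+r)}{\delta},\qquad
\beta_*(m,\delta):=L(m,\delta)^2\log(1+r)\,\frac{\sqrt{m+d}}{d}.
\]
We write $\PP|_B$ for the restriction of $\PP$ to $B$, without renormalization.

\begin{lemma}\label{lem:match}
Let $\psi=(\psi_1,\dots,\psi_m)$ have components in $L^2(\GG_0)$, and let $0<\delta\leq\eta\leq1/2$. Suppose that $\eta\geq C_0\beta_*(m,\delta)$, where $C_0$ is a sufficiently large universal constant. Then there are a vector $w$ with $\|w\|=r$, a set $B$ with $\PP_w(B)\leq\delta$, and a finitely supported nonnegative measure $\nu$ such that
\[
\DD':=(1-\eta)\PP_w|_{B^c}+\nu
\]
is a probability distribution with $\E^{\DD'}\psi=\E^{\GG_0}\psi$.
\end{lemma}

\begin{proof}
Write $L=L(m,\delta)\geq2$. Let $V$ be the span of $1,\psi_1,\dots,\psi_m$ in $L^1(\GG_0)$, and let
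\[
\K:=\{h\in V:\ h\geq0\text{ almost everywhere},\ \E^{\GG_0}h\leq1\}.
\]
This compact convex set contains $0$ and $1$, and its dimension $N$ is at most $m+1$. Its elements are the possible obstructions, since added mass cannot lower the integral of a nonnegative function.

\emph{Step 1: Truncation.} Let $h_0$ be the centroid of $\K$. By~\eqref{eq:centroid}, every $h\in\K$ satisfies $h\leq(N+1)h_0$. Put $B:=\{h_0>(2+r^2)/\delta^2\}$. Markov's inequality, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:family} give $\PP_w(B)\leq\delta$ whenever $\|w\|=r$. Moreover, $0\leq h\one_{B^c}\leq e^{2L}$ for all $h\in\K$. Let $\Lambda_w(h):=\E^{\GG_w}\{h\one_{B^c}\}$. We claim that some $w$ with $\|w\|=r$ satisfies
\begin{align}\label{eq:claim}
\max_{h\in\K}\Lambda_w(h)\leq1+\eta.
\end{align}
If $N=1$, then $\K$ consists of constants and the claim is immediate. Assume that $N\geq2$.

\emph{Step 2: A potential function.} Let $\alpha:=\eta/4$ and $\tau:=N\log(1/\alpha)/\alpha$, so that $\tau\leq CmL/\eta$. With $\mathrm dh$ the uniform probability measure on $\K$, define
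\[
F(w):=\frac1\tau\log\int_\K e^{\tau\Lambda_w(h)}\,\mathrm dh .
\]
This function is continuous on the closed ball of radius $r$, and $F(0)\leq1$. For any $h\in\K$, the subset $(1-\alpha)h+\alpha\K$ has measure $\alpha^N$, and $\Lambda_w\geq(1-\alpha)\Lambda_w(h)$ on it. Therefore
\begin{align}\label{eq:softmax}
F(w)\geq(1-\alpha)\max_{h\in\K}\Lambda_w(h)-\alpha.
\end{align}
Let $\kappa:=\log(1+r^2)$, and let $w$ minimize
\[
F(w)+\frac\alpha\kappa\log(1+s(w))
\]
over the closed ball. Comparison with the origin gives $F(w)\leq1+\alpha$. By~\eqref{eq:softmax}, $\max_\K\Lambda_w\leq(1+2\alpha)/(1-\alpha)\leq1+\eta$. So $w$ satisfies~\eqref{eq:claim}, and it remains to show that $\|w\|=r$.

\emph{Step 3: The minimizer lies on the boundary.} Suppose that $\|w\|<r$. Let $H$ be a $(d-1)$-dimensional subspace orthogonal to $w$. The second-order condition for a minimum gives
\begin{align}\label{eq:second}
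\partial_u^2F(w)\geq\frac{2\alpha}{\kappa(1+s)}\qquad\text{for all unit vectors }u\in H.
\end{align}
Draw $h$ from the density on $\K$ proportional to $e^{\tau\Lambda_w(h)}$. This density is log-concave, since $\Lambda_w$ is linear. Write $h=\bar h+X^\top f$ as in Lemma~\ref{lem:gauge}, and put $\phi:=\bar h\one_{B^c}$. Let $g$ be the orthogonal projection of $x$ onto $H$, which is standard Gaussian in $H$. By Lemma~\ref{lem:family},
\begin{align}\label{eq:hessian}
\partial_u^2F(w)&=\E_h\{\partial_u^2\Lambda_w(h)\}+\tau\operatorname{Var}_h\{\partial_u\Lambda_w(h)\}
=u^\top\Sigma u+\tau\|J^\top u\|^2,
\end{align}
where
\[
\Sigma:=\E^{\GG_w}\{\phi\,b\,(gg^\top-I_H)\},\qquad J:=\E^{\GG_w}\{\one_{B^c}\,a\,gf^\top\}.
\]
Since $\bar h\in\K$, we have $0\leq\phi\leq e^{2L}$ and, by~\eqref{eq:claim}, $\E^{\GG_w}\phi\leq2$. H\"older's inequality with exponents $L/(L-1)$, $2L$, and $2L$ shows that any functions $Y_1,Y_2$ satisfy
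\begin{align}\label{eq:holder}
\E^{\GG_w}\{\phi|Y_1Y_2|\}\leq2e^2\,(\E^{\GG_w}|Y_1|^{2L})^{1/(2L)}(\E^{\GG_w}|Y_2|^{2L})^{1/(2L)}.
\end{align}

For a symmetric operator $M$ on $H$ with Frobenius norm $\|M\|_F=1$, the Gaussian quadratic form $g^\top Mg-\tr M$ has $L^j$ norm at most $Cj$. Applying~\eqref{eq:holder} to this form and $b$, and maximizing over $M$, we get
\begin{align}\label{eq:frob}
\|\Sigma\|_F\leq CL^2/(1+s).
\end{align}

Let $\|J\|_{\mathrm{nuc}}$ be the sum of the singular values of $J$. It equals $\tr(U^\top J)$ for some fixed $U:\R^N\to H$ of operator norm at most one. The vector $U^\top g$ is centred Gaussian with covariance at most $I_N$. Lemma~\ref{lem:gauge}(a), followed by~\eqref{eq:holder} and Lemma~\ref{lem:gauge}(b), gives
\begin{align}\label{eq:nuclear}
\|J\|_{\mathrm{nuc}}=\E^{\GG_w}\{\one_{B^c}\,a\,(U^\top g)^\top f\}
\leq\E^{\GG_w}\{\phi\,|a|\,\|U^\top g\|_\K\}
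\leq\frac{CL^{3/2}}{\sqrt{1+s}}.
\end{align}

At most $(d-1)/2$ singular values of $J$ exceed $2\|J\|_{\mathrm{nuc}}/(d-1)$. Hence there is a subspace $H'\subseteq H$ of dimension at least $(d-1)/2$ whose unit vectors satisfy $\|J^\top u\|\leq2\|J\|_{\mathrm{nuc}}/(d-1)$. The compression of $\Sigma$ to $H'$ has an eigenvalue no larger than $\|\Sigma\|_F/\sqrt{\dim H'}$. Taking $u$ to be a corresponding unit eigenvector and using \eqref{eq:second}, \eqref{eq:hessian}, \eqref{eq:frob}, and~\eqref{eq:nuclear}, we obtain
\[
\eta\leq C\kappa\left(\frac{L^2}{\sqrt d}+\frac{mL^4}{\eta d^2}\right).
\]
Both $\kappa$ and $\sqrt\kappa$ are at most $2\log(1+r)$. By hypothesis, the right-hand side is therefore at most $C(C_0^{-1}+C_0^{-2})\eta$. This is a contradiction for large $C_0$, so $\|w\|=r$.

\emph{Step 4: Construction of the poison.} The linear functional
\[
\lambda(h):=\E^{\GG_0}h-(1-\eta)\E^{\PP_w}\{h\one_{B^c}\}
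\]
is well defined on $V$ by Lemma~\ref{lem:family}. By~\eqref{eq:claim}, $\lambda(h)\geq\eta^2\E^{\GG_0}h$ for all nonnegative $h\in V$.

Remove a null set of records so that every linear combination of $1,\psi_1,\dots,\psi_m$ that vanishes almost everywhere vanishes on all remaining records. Let $\mathcal C$ be the convex cone generated by the vectors $(1,\psi(\xi))$ for these records. Suppose that $(\lambda(1),\lambda(\psi_1),\dots,\lambda(\psi_m))\notin\mathcal C$. Proper separation~\cite[Theorems~11.3 and~11.7]{rockafellar} then gives a combination $h$ with $h\geq0$ on the remaining records and $\lambda(h)\leq0$, such that either $h$ is not identically zero there or $\lambda(h)\neq0$. But $\lambda(h)\geq\eta^2\E^{\GG_0}h$ forces $h=0$ almost everywhere, which rules out both alternatives.

So the vector lies in $\mathcal C$. In other words, a finitely supported $\nu\geq0$ has total mass $\lambda(1)$ and satisfies $\int\psi_i\,\mathrm d\nu=\lambda(\psi_i)$ for all $i$. This is the required measure.
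\end{proof}

Inequality~\eqref{eq:nuclear} is what produces the exponent two. Using only $\|v\|_\K\leq C\|v\|$ there would lose a factor of about $\sqrt d$, and the lemma would say nothing for $r=1$ and $m\geq d$.

A first consequence needs no convexity. An \emph{$m$-average procedure} is a deterministic procedure that chooses $m$ measurable functions of polynomial growth, one after another, learns the exact training average of each before choosing the next, and outputs a predictor. For example, $T$ steps of full-batch gradient descent on a neural network with $p$ weights and a known initialization use $m=pT$ averages. In the next theorem, the attacker may modify records as well as insert them.

\begin{theorem}\label{thm:queries}
Let $r>0$ and $C\beta_*(m,\beta)\leq\beta\leq1/2$. For every $m$-average procedure, there are a vector $w$ with $\|w\|=r$ and a training distribution within total variation distance $\beta$ of $\PP_w$ on which the procedure outputs a predictor with accuracy at most $1/2+\beta$.
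\end{theorem}

\begin{proof}
Run the procedure on $\GG_0$. Let $\psi$ list its $m$ functions together with the indicator of the event $E$ that its output has the same sign as $y$. Apply Lemma~\ref{lem:match} with $\eta=\delta=\beta/2$. The distribution $\DD'$ is within total variation distance $\eta+\delta$ of $\PP_w$. By induction, the procedure receives the same answers on $\DD'$ as on $\GG_0$, so its output is the same. Finally, $(1-\eta)\PP_w(E\setminus B)\leq\DD'(E)=1/2$, and hence
\begin{align}\label{eq:acc}
\PP_w(E)\leq\frac1{2(1-\eta)}+\delta\leq\frac12+\eta+\delta.
\end{align}
The right-hand side equals $1/2+\beta$.
\end{proof}

We return to problem~\eqref{eq:erm} and to an attacker who can only insert records. The optimality condition of~\eqref{eq:erm} consists of $p$ averages, but the attacker cannot delete the clean records in $B$. We therefore reserve some mass in advance to absorb them. The reserve changes the minimizer, which in turn changes $B$. The next lemma resolves this circularity by a fixed-point argument.

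\begin{lemma}\label{lem:fixed}
Let $0<\eta<1$ and $\Gamma\geq1$. Let $\mathcal S$ be the set of distributions that have a density with respect to $\GG_0$ of $L^2(\GG_0)$ norm at most $\Gamma$. For every convex learner with $p$ parameters, there are $\theta_0$ and $z_0\in\partial\ell_{\GG_0}(\theta_0)$ with the following property. For each $\Sd\in\mathcal S$, some $\Sd^+\in\mathcal S$ satisfies $\Sd^+\geq\Sd/(p+1)$ and
\begin{align}\label{eq:kkt}
0\in(1-\eta)z_0+\eta\,\partial\ell_{\Sd^+}(\theta_0)+\partial R(\theta_0).
\end{align}
\end{lemma}

\begin{proof}
Viewed as a set of densities, $\mathcal S$ is convex and weakly sequentially compact in $L^2(\GG_0)$. The convex functions $\ell_\Sd$, $\Sd\in\mathcal S$, are pointwise bounded, so they are uniformly Lipschitz on bounded sets~\cite[Theorem~10.6]{rockafellar}. Weak convergence $\Sd_i\to\Sd$ gives $\ell_{\Sd_i}\to\ell_\Sd$ pointwise, and therefore locally uniformly. It follows that
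\[
\mathcal A(\theta):=\bigcup_{\Sd\in\mathcal S}\partial\ell_\Sd(\theta)
\]
is nonempty, locally bounded, and has a closed graph. Its values are convex because $\ell_\Sd$ is linear in $\Sd$. Define
\[
\mathcal Z(\theta):=\{z\in\mathcal A(\theta):\ (p+1)z\in\partial\ell_\Sd(\theta)+p\,\mathcal A(\theta)\text{ for all }\Sd\in\mathcal S\}.
\]
This map also has convex values and a closed graph. By~\eqref{eq:centroid}, $\mathcal Z(\theta)$ contains the centroid of $\mathcal A(\theta)$, so it is nonempty.

Fix $\theta_1$ with $R(\theta_1)<\infty$. Put $R_1:=R(\theta_1)+\sup_{\Sd\in\mathcal S}\ell_\Sd(\theta_1)$ and $\Theta_0:=\{R\leq R_1+1\}$, which is compact and convex. On the product of $\Theta_0$ and a closed ball containing $\mathcal A(\Theta_0)$, consider the map
\[
(\theta,z)\ \mapsto\ \argmin_{\theta'\in\Theta_0}\big[(1-\eta)\ell_{\GG_0}(\theta')+\eta z^\top\theta'+R(\theta')\big]\times\mathcal Z(\theta).
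\]
It has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $(\theta_0,z)$.

Since $z\in\partial\ell_\Sd(\theta_0)$ for some $\Sd\in\mathcal S$, the point $\theta_0$ also minimizes $(1-\eta)\ell_{\GG_0}+\eta\ell_\Sd+R$ over $\Theta_0$. Comparison with $\theta_1$ gives $R(\theta_0)\leq R_1$. A short step from $\theta_0$ towards any point where $R$ is finite thus stays in $\Theta_0$. By convexity, the restriction to $\Theta_0$ in the displayed minimization can be dropped. Hence $0\in(1-\eta)z_0+\eta z+\partial R(\theta_0)$ for some $z_0\in\partial\ell_{\GG_0}(\theta_0)$.

Now let $\Sd\in\mathcal S$ be arbitrary. Because $z\in\mathcal Z(\theta_0)$, there is $\Sd'\in\mathcal S$ with $(p+1)z\in\partial\ell_\Sd(\theta_0)+p\,\partial\ell_{\Sd'}(\theta_0)$. Then $\Sd^+:=(\Sd+p\Sd')/(p+1)$ satisfies $z\in\partial\ell_{\Sd^+}(\theta_0)$, which gives~\eqref{eq:kkt}.
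\end{proof}

Combining the last two lemmas gives our main lower bound.

\begin{theorem}\label{thm:main}
Let $r>0$, $0<\beta\leq1/2$, and $L=\log((p+d)(2+r)/\beta)$. Suppose that
\[
\beta\geq CL^2\log(1+r)\,\frac{\sqrt{p+d}}{d}.
\]
For every convex learner with $p$ parameters, there are a vector $w$ with $\|w\|=r$ and a poison distribution $\QQ$ such that problem~\eqref{eq:erm}, with $\DD=(1-\beta)\PP_w+\beta\QQ$, has a minimizer whose accuracy is at most $1/2+\beta$. The poison is supported on at most $p+2$ points and satisfies $\mathfrak W(\QQ,\PP_w)\leq2\sqrt d+C(1+r)\sqrt L$.
\end{theorem}

\begin{proof}
Set $\eta=\beta/2$, $\delta=\eta/(p+1)$, and $\Gamma=1+\sqrt{2+r^2}/\delta$. Take $\theta_0$ and $z_0$ from Lemma~\ref{lem:fixed}, and write $z_0=\E^{\GG_0}\psi_0$ with $\psi_0(\xi)\in\partial_\theta\ell(\theta_0,\xi)$ for every $\xi$. By convexity and Assumption~\ref{assum}, $\psi_0$ has polynomial growth. Let $E$ be the event $\{\sgn\mathfrak M(x;\theta_0)=\sgn y\}$.

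Since $L(p+2,\delta)\leq2L$, Lemma~\ref{lem:match} applies to $\psi=(\psi_0,\one_E,|\xi|)$. It provides $w$, $B$, and $\DD'$. As in~\eqref{eq:acc}, the accuracy of $\theta_0$ is at most $1/2+\beta$. Also, $z_0=\E^{\DD'}\psi_0\in\partial\ell_{\DD'}(\theta_0)$.

By Lemma~\ref{lem:family}, the distribution
\[
\Sd:=\delta^{-1}\PP_w|_B+(1-\delta^{-1}\PP_w(B))\,\GG_0
\]
belongs to $\mathcal S$. Let $\Sd^+$ be as in Lemma~\ref{lem:fixed}, and put $\DD:=(1-\eta)\DD'+\eta\Sd^+$. By~\eqref{eq:kkt}, $\theta_0$ minimizes $\ell_\DD+R$. Since $\eta\Sd^+\geq\delta\Sd\geq\PP_w|_B$, we have
\[
\DD\geq(1-\eta)^2\PP_w|_{B^c}+\PP_w|_B\geq(1-\beta)\PP_w.
\]
Thus $\DD=(1-\beta)\PP_w+\beta\QQ$ for a distribution $\QQ$ with finite moments.

Next, let $\rho_0:=\E^{\GG_0}|\xi|=\E^{\PP_w}|\xi|=\E^{\DD'}|\xi|$, so $\rho_0\leq\sqrt d+1+r$. Under $\GG_0$, the variable $|\xi|-\rho_0$ has $L^j$ norm at most $C(1+r)\sqrt j$. The density of $\Sd^+$ has $L^{j/(j-1)}$ norm at most $\Gamma^{2/j}$, by interpolation between $L^1$ and $L^2$. As $\log\Gamma\leq CL$, H\"older's inequality with $j=L$ gives
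\[
\E^\QQ|\xi|=\tfrac12\rho_0+\tfrac12\E^{\Sd^+}|\xi|\leq\rho_0+C(1+r)\sqrt L.
\]

Finally, the optimality condition at $\theta_0$ involves $\QQ$ only through one subgradient $\E^\QQ\psi'$, where $\psi'$ is a selection from $\partial_\theta\ell(\theta_0,\cdot)$. The mean of $(\psi',|\xi|)\in\R^{p+1}$ lies in the convex hull of its values. By Carath\'eodory's theorem, we can replace $\QQ$ by a distribution on at most $p+2$ points that has the same mean. Then $\theta_0$ is still a minimizer, and $\mathfrak W(\QQ,\PP_w)\leq\E^\QQ|\xi|+\rho_0$.
\end{proof}

If $R$ is strictly convex, the minimizer in Theorem~\ref{thm:main} is the only one. If the learner commutes with rotations of the inputs, rotating the attack gives the conclusion for every $w$ of norm $r$. The condition on $\beta$ grows only polylogarithmically with $r$, so even a polynomially large signal-to-noise ratio does not protect the learner. For $p=O(d)$ and $r=1$, the attack has Wasserstein budget $\beta\mathfrak W(\QQ,\PP_w)=O(\log^2d)$. Up to this factor, every convex learner of that size fails at the budget where the guarantee of~\cite{farokhi} stops being informative.

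Convexity cannot be dropped from the theorem. A global minimizer of the classification error over halfspaces has $d$ parameters and loses at most $2\beta$ in accuracy, because that loss takes values in $[0,1]$.

\section{Application to Regression}\label{sec:regression}
We first construct a learner that meets the threshold of Theorem~\ref{thm:main}. We then determine the optimal excess risk in both regression models.

\subsection{A Regularized Learner That Attains the Threshold}
Let $z:=\sgn(y)x$ and $\mu_0(t):=\E\{\sgn y\,|\,w^\top x=t\}$. In the linear model, $\mu_0(t)=2\Phi(t)-1$, where $\Phi$ is the standard Gaussian distribution function. In the logistic model, $\mu_0(t)=\tanh(t/2)$. The vector
\[
\mu(w):=\E^{\PP_w}z=\E\{\mu_0(w^\top x)x\}
\]
is a positive multiple of $w$, and $\|\mu(w)\|\geq c\min\{1,\|w\|\}$.

Split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. Over $u\in\R^d$ and positive semidefinite block-diagonal matrices $A$, solve
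\begin{align}\label{eq:svm}
\min_{u,A}\ \Big[\E^\DD\big\{(1-\beta u^\top z-x^\top Ax)_+\big\}+\frac\beta2\|u\|^2+\tr A\Big].
\end{align}
This is a convex learner with at most $d+d(k+1)/2\leq2dk$ parameters. It is a support vector machine in which $x^\top Ax$ acts as a learned slack. The slack switches off records that lie in directions of unusually large variance.

\begin{theorem}\label{thm:upper}
Let $w\in\R^d$ and $0<\beta\leq1/2$. If $\DD$ has finite second moments and is within total variation distance $\beta$ of $\PP_w$, every minimizer of~\eqref{eq:svm} satisfies
\[
\|u-\mu(w)\|\leq C\beta\sqrt{\lceil d/k\rceil\log(1/\beta)}.
\]
With probability at least $1-Ce^{-d}$ over $n\geq Cd/\beta^2$ clean records, the same bound holds for the empirical distribution of every dataset obtained by altering at most $\beta n$ of them.
\end{theorem}

\begin{proof}
Let $\PP$ be $\PP_w$ in the first case and the clean empirical distribution in the second. We use three properties of $\PP$:
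\begin{enumerate}
\item[(i)] $(1-\beta)I\preceq\E^\PP xx^\top\preceq(1+\beta)I$;
\item[(ii)] $\|\E^\PP z-\mu(w)\|\leq\beta$;
\item[(iii)] $\E^\PP\{\chi(v^\top x)^2\}\leq C\beta\log(1/\beta)$ for all unit vectors $v$ and all functions $0\leq\chi\leq1$ with $\E^\PP\chi\leq5\beta$.
\end{enumerate}
For $\PP_w$, the first two are immediate and the third follows from the Gaussian tail bound. For the empirical distribution, (i) and (ii) are the standard sub-Gaussian covariance and mean bounds, as $|v^\top z|=|v^\top x|$. For (iii), the matrix formed by any fixed $j=\min\{n,\lceil5\beta n\rceil\}$ inputs has operator norm at most $\sqrt j+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$. A union bound over the subsets, with $t^2=2j\log(en/j)+2d$, gives the claim.

Scale the common part of $\DD$ and $\PP$ by $1-\beta$. This gives $\DD=\phi\PP+\nu$, where $0\leq\phi\leq1-\beta$, $\E^\PP\phi\geq1-2\beta$, and $\nu\geq0$ has mass at most $2\beta$. By (i), $\E^\PP\{\phi xx^\top\}\preceq I$. Dropping $\nu$ and the positive part in~\eqref{eq:svm}, we see that the objective is always at least
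\begin{align}\label{eq:value}
1-2\beta-\beta\|u\|+\tfrac\beta2\|u\|^2\geq1-\tfrac52\beta.
\end{align}

At a minimizer, the optimality conditions provide a function $0\leq\omega\leq1$ that equals one where the argument of the hinge is positive and zero where it is negative. It satisfies
\[
u=\E^\DD\{\omega z\},\qquad\tr A=\E^\DD\{\omega\,x^\top Ax\},\qquad\E^\DD\{\omega(v^\top x)^2\}\leq1
\]
for all unit vectors $v$ supported on one block. The optimal value is therefore $\E^\DD\omega-\beta\|u\|^2/2$. By~\eqref{eq:value}, $\E^\DD(1-\omega)\leq5\beta/2$, so $\chi:=1-\phi\omega$ has $\E^\PP\chi\leq5\beta$.

For a unit vector $v$ supported on one block, (i) and (iii) give
\[
\int\omega(v^\top x)^2\,\mathrm d\nu\leq1-\E^\PP\{(1-\chi)(v^\top x)^2\}\leq C\beta\log(1/\beta).
\]
Moreover,
\[
v^\top(u-\E^\PP z)=\int\omega\,v^\top z\,\mathrm d\nu-\E^\PP\{\chi\,v^\top z\}.
\]
By the Cauchy--Schwarz inequality, both terms have magnitude at most $C\beta\sqrt{\log(1/\beta)}$. Summing the squared errors over the blocks and using (ii) proves the theorem.
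\end{proof}

Take $2d\leq p\leq d^2$, $k=\lfloor p/(2d)\rfloor$, and $\|w\|\geq1$. The angle between $u$ and $w$, and hence the accuracy lost by predicting with $u^\top x$, is then $O(\beta\sqrt{\log(1/\beta)}\,d/\sqrt p)$. So the threshold $\sqrt p/d$ in Theorem~\ref{thm:main} is sharp up to logarithmic factors.

\subsection{Excess Risk in Linear and Logistic Regression}
We evaluate a prediction $t$ by the test loss $l(t,y)=(t-y)^2/2$ in the linear model and $l(t,y)=\log(1+e^{-yt})$ in the logistic model. The training loss remains arbitrary. Let
\[
\mathcal E^*(p,d,\beta):=\inf\ \sup_{\|w\|\leq1}\ \sup_\QQ\ \sup_{\hat\theta}\ \E^{\PP_w}\big\{l(\mathfrak M(x;\hat\theta),y)-l(w^\top x,y)\big\},
\]
where the infimum is over convex learners with at most $p$ parameters and $\hat\theta$ ranges over the minimizers of~\eqref{eq:erm}.

\begin{theorem}\label{thm:law}
Let $d\geq2$, $p\geq2d$, $0<\beta\leq1/2$, and $\Delta:=\min\{1,\beta^2+\beta^2d^2/p\}$. In both regression models,
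\[
\frac{c\,\Delta}{\log^4(d/\beta)}\leq\mathcal E^*(p,d,\beta)\leq C\Delta\log(1/\beta).
\]
\end{theorem}

\begin{proof}
For the upper bound, use~\eqref{eq:svm} with $k=\min\{d,\lfloor p/(2d)\rfloor\}$, so that $\lceil d/k\rceil\leq1+4d^2/p$. Predict with $\hat w^\top x$, where $\hat w$ minimizes $\|\mu(\cdot)-u\|$ over the unit ball. On that ball, the Jacobian of $\mu$ is $\E\{\mu_0'(w^\top x)xx^\top\}\succeq cI$. Hence $\|\hat w-w\|\leq C\|u-\mu(w)\|$. In both models, the excess risk is at most $\|\hat w-w\|^2/2\leq2$. Theorem~\ref{thm:upper} gives the bound.

For the lower bound, let $T$ be the set of inputs on which a predictor and $w^\top x$ have different signs. On $T$, the conditional excess loss is at least $\mu_0(w^\top x)^2/2$. This follows from $|\mu_0(t)|\leq|t|$ in the linear model and from Pinsker's inequality in the logistic model. Abbreviating $\mu_0=\mu_0(w^\top x)$, we have
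\begin{align}\label{eq:excess}
\text{excess risk}\geq\tfrac12\E\{\mu_0^2\one_T\},\qquad
\text{accuracy}=\tfrac12+\tfrac12\E|\mu_0|-\E\{|\mu_0|\one_T\}.
\end{align}
Also, $\E|\mu_0|\geq c\|w\|$ when $\|w\|\leq1$.

We first use the usual two-point argument~\cite{cgr}. If $\|w\|=\beta$, then $\PP_w$ and $\PP_{-w}$ are within total variation distance $\beta$. The measure $(1-\beta)\max\{\PP_w,\PP_{-w}\}$ therefore has mass at most one. Adding an atom turns it into a training distribution that is admissible for both models. The sets $T$ for $w$ and $-w$ cover almost all inputs, so~\eqref{eq:excess} gives $\mathcal E^*\geq c\beta^2$. This settles the case $p\geq d^2$.

For $p<d^2$, Theorem~\ref{thm:main} applies with
\[
r=\min\left\{1,\ \frac{c\,\beta d}{\sqrt p\,\log^2(d/\beta)}\right\}.
\]
By~\eqref{eq:excess}, the minimizer that it provides has $\E\{|\mu_0|\one_T\}\geq cr-\beta$. If $r\geq C\beta$, its excess risk is at least $cr^2$ by Jensen's inequality. Otherwise, the two-point bound already gives $\mathcal E^*\geq cr^2$. Thus $\mathcal E^*\geq c(\beta^2+r^2)$ in all cases, which proves the lower bound.
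\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}
For Gaussian linear and logistic regression, the protection that convex regularized learning can offer is determined by its size. With $p$ parameters, the tolerable poison fraction is $\sqrt p/d$ up to logarithmic factors. A single convex minimization can be as robust as outlier removal, but it needs about $d^2$ parameters to be so, whatever its features, loss, and regularizer.

Three questions remain open. The first is to close the logarithmic gap in Theorem~\ref{thm:law}. The second is to find the conditions on the loss and the model under which the lower bound also holds at moderate sample sizes. The third concerns the attacker's knowledge. Our true model and poison are chosen with the learner known, and we have not determined the threshold for a random true model or for features kept secret from the attacker.

\end{document}
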